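\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\ar}{\leftarrow}
\newcommand{\rar}{\rightarrow}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\lf}{\mathit{LF}}
\newcommand{\flf}{\mathit{FLF}}
\newcommand{\New}{\mathit{New}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On the Near-Optimality of First-Order Loop Formulas\\ for Nondisjunctive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Meng suggested that an answer set solver could generate loop formulas in batches, by grounding loop formulas with variables. We show that, once wildcards are allowed in loops, no other choice of loop formulas is much smaller. Consider a function-free nondisjunctive program over a finite universe with $n\ge 2$ unnamed objects. If some $m\ge 2$ ground loop formulas, chosen in any way, exclude all its unstable models, then so do first-order loop formulas with $O(\log m)$ parameters each and $m^{O(\log n)}$ ground instances in total. The constants depend only on the arities of the predicates and the number of variables in a rule, and both bounds are tight up to these constants. Hence quasi-polynomially many loop formulas suffice for a fixed program of this kind iff polylogarithmically many parameters do. As an application, every encoding of transitive closure in Datalog without negation, equality or constants needs $2^{\Omega(n)}$ loop formulas to handle all graphs on $n$ vertices. The main theorem extends to disjunctive programs whose non-input predicates are at most unary. It fails for disjunctive programs with a binary predicate, and for programs with universal quantifiers in the positive part of a body.
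\end{abstract}

\section{Introduction}

\citet{lin04} proved that the answer sets of a nondisjunctive program are the models of its completion that satisfy its loop formulas. Solvers built on SAT technology rely on this theorem, and they generate loop formulas on demand because there may be exponentially many. \citet{lif06} explained this growth in the worst case: unless $\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$, programs cannot be translated into equivalent propositional formulas of polynomial size. Elementary loops \citep{geb05,geb11} and proper loops \citep{ji14} identify formulas that can be left out. These results do not tell us how many loop formulas a given program with variables needs as its universe grows, or what a nearly smallest choice looks like.

\citet{che06} introduced loop formulas that keep the variables of the program. \citet{lee08,lee11} connected them with the first-order stable model semantics of \citet{fer07}, extended them to arbitrary sentences, and gave conditions under which finitely many suffice. Their conference paper ends with a proposal: a solver might add all ground instances of a first-order loop formula at once. They left open whether this is efficient.

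The proposal carries a risk. The ground instances of a first-order formula treat all unnamed objects alike, but a smallest sufficient set of ground loop formulas need not. Such a set may be random, or may exploit an order or some other structure imposed on the universe. Closing it under all permutations of $n$ objects can multiply its size by $n!$. So it is conceivable that a program has a small sufficient set of loop formulas which no use of variables comes close to.

Consider the spread of news in a population of $n$ objects:
\[
\begin{array}{rcl}
\mathit{Knows}(x,t)&\ar&\mathit{Announced}(t)\\
\mathit{Knows}(x,t)&\ar&\mathit{Knows}(y,t),\ \mathit{Tells}(y,x).
\end{array}
\]
Predicates other than $\mathit{Knows}$ are inputs, and we want loop formulas that work for all their values.
\begin{itemize}
\item The program has loops of unbounded size. Yet its stable models are singled out by the $n$ instances of $\forall t(\exists x\,\mathit{Knows}(x,t)\rar\mathit{Announced}(t))$. This is the loop formula of the set of all $\mathit{Knows}$-atoms with second argument $t$, a set that we will describe by one parameter and a wildcard.

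\item Replace $\mathit{Announced}(t)$ by $\mathit{Witness}(x,t)$. Now half of the population may be witnesses, while the others know the news only from each other. Each such division needs its own loop formula, so exponentially many are necessary.

\item Suppose further that there is just one piece of news, and that a constraint allows at most $\log n$ people to know it. Then $2n^2$ randomly chosen loop formulas suffice, while any sufficient set that treats all objects alike has size $n^{\Omega(\log n)}$ (Proposition~\ref{prop:tight}).
\end{itemize}

We prove that, for function-free nondisjunctive programs, the loss in the last example is the worst possible. Any sufficient set of $m$ ground loop formulas can be replaced by first-order loop formulas with wildcards that have $O(\log 2m)$ parameters each and $(2m)^{O(\log n)}$ instances in total. The constants depend only on the arities and on the number of variables in a rule.

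The theorem can be read in two directions. It shows that generating loop formulas in batches costs at most a quasi-polynomial increase in their number. It also gives a general method for lower bounds: a single unstable model that satisfies all loop formulas with $k$ parameters forces $2^{\Omega(k)}$ ground loop formulas, however they are chosen. The method is complete, in the sense that every lower bound of the form $2^{n^{\Omega(1)}}$ can be established by it, possibly with a smaller exponent of $n$.

Section~\ref{sec:review} recalls ground loop formulas, and Section~\ref{sec:flf} adds wildcards to first-order loop formulas. Section~\ref{sec:main} derives the main theorem from a lemma on permutations, which is proved in the appendix. Section~\ref{sec:number} contains the applications. Section~\ref{sec:limits} shows that the bounds are tight and examines the more general programs studied by Lee and Meng.

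\section{Review of Loop Formulas}\label{sec:review}

We use the syntax of \citet{lee08} and allow constraints. There are no function constants of positive arity, and equalities do not count as atoms. A formula is {\sl negative} if predicate constants occur in it only within antecedents of implications, where $\neg F$ (also written $\no F$) stands for $F\rar\bot$. A {\sl nondisjunctive program} $\Pi$ is a finite set of rules
\begin{equation}\label{rule}
A\ar B,N
\end{equation}
in which $A$ is an atom or $\bot$, $B$ is a finite set of atoms, and $N$ is a negative formula. The formula $N$ may contain quantifiers and equality, so any sentence $F$ can be imposed by the constraint $\bot\ar\no F$.

An {\sl input predicate} is a predicate $p$ that occurs in the head of the rule $p({\bf x})\ar\neg\neg p({\bf x})$ and in no other head. This rule lets $p$ be interpreted freely, and we omit it from examples. The {\sl width} of $\Pi$ is the least $v\ge1$ such that every predicate has arity at most $v$ and, in every rule, $A$ and $B$ together contain at most $v$ variables.

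We consider universes of the form $C\cup W$. Here $C$ is the set of object constants of $\Pi$, each denoting itself, and $W$ is a disjoint set of $n$ {\sl unnamed objects}. A {\sl ground atom} is a predicate constant applied to elements of the universe, and an interpretation is identified with the set of ground atoms true in it. A {\sl ground rule} is obtained from a rule by substituting elements of the universe for its free variables. Any remaining quantifiers can be read as finite conjunctions and disjunctions. By the {\sl objects} of a ground atom we mean the members of $W$ occurring in it. The objects of a ground rule (\ref{rule}) are those of $A$ and $B$.

Let $X$ be a set of ground atoms. Its {\sl ground loop formula} $\lf(X)$ is
\begin{equation}\label{lf}
\bigvee X\ \rar\bigvee_{A\in X,\ B\cap X=\emptyset}(B\land N),
\end{equation}
where the second disjunction ranges over ground rules (\ref{rule}). A ground rule {\sl supports} $X$ in an interpretation $I$ if $A\in X$, $B\cap X=\emptyset$ and $I\models B\land N$. Thus $I$ violates $\lf(X)$ iff $X$ contains a true atom and no ground rule supports $X$ in $I$.

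The next fact is due to \citet{lee05} and \citet{fer06} in the propositional case. For non-Herbrand models it is a case of Proposition~3 of \citet{lee08}.

\begin{prop}\label{prop:lz}
A model of $\Pi$ is stable iff it satisfies $\lf(X)$ for every set $X$ of ground atoms.
\end{prop}

We do not require $X$ to be strongly connected, and (\ref{lf}) entails the variants whose antecedent is $\bigwedge X$ or a single member of $X$. Our lower bounds therefore apply to those versions of loop formulas as well.

A set of formulas {\sl excludes} a set $\mathcal I$ of interpretations if every member of $\mathcal I$ violates one of the formulas. A permutation $h$ of $W$, extended by the identity on $C$, acts on ground atoms and on sets of them. Clearly $I$ violates $\lf(X)$ iff $hI$ violates $\lf(hX)$. We call $\mathcal I$ {\sl symmetric} if it is closed under all permutations of $W$. The set of unstable models of $\Pi$ is an example. Logarithms are to base 2.

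\section{First-Order Loop Formulas with Wildcards}\label{sec:flf}

The first-order loop formulas of \citet{che06} and \citet{lee08} are built from finite sets of atoms with variables. We also allow an argument to stand for all the remaining objects at once.

\begin{definition}[Pattern]
A {\sl pattern} consists of a list ${\bf x}=x_1,\dots,x_k$ of variables, called {\sl parameters}, and a finite set $Y$ of atoms whose arguments are object constants, parameters, or {\sl wildcards} $*_1,*_2,\dots$\,. Let $\theta$ be an injective map from the parameters to $W$. The {\sl instance} $Y\theta$ is the set of all ground atoms obtained from a member of $Y$ by applying $\theta$ and replacing distinct wildcards with distinct unnamed objects outside the range of $\theta$.
\end{definition}

Let $\New({\bf z})$ say that the members of the list ${\bf z}$ differ from each other and from the object constants. Membership of an atom in an instance of $Y$ is expressed by
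\[
\In_Y(p({\bf t}))\ =\bigvee_{p({\bf t}')\in Y}\exists{\bf w}\,\bigl(\New({\bf x},{\bf w})\land{\bf t}={\bf t}'\bigr),
\]
where ${\bf w}$ lists the wildcards in ${\bf t}'$, treated as fresh variables. The {\sl first-order loop formula} $\flf(Y)$ is the universal closure of
\[
\New({\bf x})\land\bigvee_p\exists{\bf y}\bigl(p({\bf y})\land\In_Y(p({\bf y}))\bigr)
\ \rar\ \bigvee\exists{\bf z}\Bigl(B\land N\land\In_Y(A)\land\bigwedge_{b\in B}\neg\In_Y(b)\Bigr).
\]
The last disjunction ranges over the rules (\ref{rule}) other than constraints, and ${\bf z}$ lists the free variables of the rule, renamed apart from ${\bf x}$. For a fixed program, this formula can be written with $k+O(1)$ variables. Over the universe $C\cup W$ it is equivalent to the conjunction of its {\sl ground instances} $\lf(Y\theta)$, of which there are at most $n^k$.

\begin{example}\label{ex:pxy}
Lee and Meng use the program $p(x)\ar p(y)$ to illustrate the limits of their loop formulas. Its only unstable model makes every atom true, and this model violates only the loop formula of the set of all atoms. Without wildcards, describing that set takes $n$ parameters. The pattern $\{p(*_1)\}$ describes it with none, and its loop formula is equivalent to $\neg\exists y\,p(y)$.
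\end{example}

For $K\subseteq W$, call a set $X$ of ground atoms {\sl $K$-invariant} if $hX=X$ for every permutation $h$ that fixes each element of $K$.

\begin{lemma}\label{lem:inv}
A set $X$ is an instance of a pattern with $k$ parameters iff it is $K$-invariant for some $K$ of size $k$. The instances of such a pattern are exactly the sets $hX$.
\end{lemma}

\begin{proof}
We have $h(Y\theta)=Y(h\circ\theta)$. This gives the second claim, and shows that $Y\theta$ is $K$-invariant when $K$ is the range of $\theta$. Conversely, let $X$ be $K$-invariant. In each atom of $X$, replace the elements of $K$ by corresponding parameters and the other objects by distinct wildcards. Every injective replacement of these wildcards by objects outside $K$ is realized by a permutation that fixes $K$ pointwise. So $X$ is an instance of the resulting pattern.
\end{proof}

In particular, a set of ground loop formulas can be obtained by grounding first-order loop formulas iff it is closed under permutations of $W$.

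\section{From Ground to First-Order Loop Formulas}\label{sec:main}

\begin{thm}\label{thm:main}
For every $v$ there is a constant $c$ with the following property. Let $\Pi$ be a nondisjunctive program of width at most $v$, let $n\ge2$, and let $\mathcal I$ be a symmetric set of interpretations. If $\mathcal I$ is excluded by $m\ge1$ ground loop formulas, then it is excluded by a set of first-order loop formulas such that
\begin{itemize}
\item[(a)] each of them has at most $c\log 2m$ parameters, and
\item[(b)] together they have at most $(2m)^{c\log n}$ ground instances.
\end{itemize}
\end{thm}

The bound in (a) does not depend on $n$, and $c$ does not depend on the number of rules, predicates or object constants. Example~\ref{ex:pxy} shows that (a) would be false without wildcards.

The freedom to choose $\mathcal I$ covers several uses of loop formulas. We may take all unstable models of $\Pi$, or only those that satisfy the completion. For query answering, we take the models of $\Pi\land\neg Q$, where $Q$ is a sentence in the signature of $\Pi$. The theorem then says that if $\Pi$ and $m$ ground loop formulas entail $Q$ over the given universe, then so do $\Pi$ and loop formulas with $c\log 2m$ parameters.

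The idea of the proof is as follows. The $m$ formulas exclude all permuted copies of an interpretation $I\in\mathcal I$. So for one of them, say $\lf(X)$, the interpretation $I$ violates $\lf(h^{-1}X)$ for at least a fraction $1/m$ of all permutations $h$. If this happened for every $h$, we could take the union of the sets $h^{-1}X$, which needs no parameters. For a small fraction, the union may have no symmetry at all. We will instead follow one $h$ on a small set of objects, and let all the other objects imitate a sample of constant size.

The next lemma makes this possible. Maps are identified with sets of pairs, and $h|_K$ is the restriction of $h$ to $K$.

\begin{lemma}\label{lem:perm}
For every $v\ge 1$ there is a constant $c_0\ge 2v^2$ with the following property. Let $s\ge1$ and $n=|W|\ge c_0s$. Let $\Phi$ be a set of injective partial maps from $W$ to $W$, each with at most $v$ pairs. Let $H$ be a set of at least $e^{-s}n!$ permutations of $W$, none of which contains a member of $\Phi$. Choose $h\in H$ and a $v$-element set $T\subseteq W$ uniformly and independently. Then, with probability greater than $1/2$, there is a set $K\subseteq W\setminus T$ with $|K|\le c_0s$ such that no member of $\Phi$ is contained in
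\begin{equation}\label{adm}
h|_K\ \cup\ \bigl((W\setminus K)\times h(T)\bigr).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app}. To apply the lemma, let $L$ and $S$ be disjoint subsets of $W$. By $X[L,S]$ we denote the set of ground atoms $a$ such that $g(a)\in X$ for some injective map $g$ on the objects of $a$ that fixes those in $L$ and sends the others into $S$. This set is $L$-invariant, and $X[W,\emptyset]=X$.

\begin{lemma}\label{lem:local}
Let $\Pi$ be a nondisjunctive program of width at most $v$, and let $m\ge1$. Suppose that $I$ violates $\lf(h^{-1}X)$ for at least $n!/m$ permutations $h$. Then $I$ violates $\lf(h^{-1}(X[L,S]))$ for some permutation $h$ and some disjoint sets $L,S$ with $|L|\le(c_0+v)\log2m$ and $|S|\le v$.
\end{lemma}

\begin{proof}
Let $s=\log 2m$. If $n<c_0s$, take $L=W$ and $S=\emptyset$. Otherwise, let $H$ be the set of permutations in the hypothesis, so that $|H|\ge e^{-s}n!$. For each ground rule (\ref{rule}) whose body is true in $I$, put into $\Phi$ all injective maps $\varphi$ from its objects to $W$ such that
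\[
\varphi(A)\in X\quad\text{and}\quad\varphi(B)\cap X=\emptyset .
\]
No $h\in H$ contains such a map, since the rule would then support $h^{-1}X$.

For each $h\in H$ fix an atom $a_h\in I$ with $h(a_h)\in X$. A random $v$-element set $T$ contains an object of $a_h$ with probability at most $v^2/n\le1/2$. Hence there are $h$, $T$ and $K$ as in Lemma~\ref{lem:perm} such that $T$ contains no object of $a_h$. We would like $K$ to contain the objects of $a_h$. The appendix proves the lemma in the following slightly stronger form: its conclusion about (\ref{adm}) remains true when $K$ is replaced by any larger subset of $W\setminus T$. So we add these objects to $K$, after which $|K|\le(c_0+v)s$.

Let $L=h(K)$ and $S=h(T)$. These sets are disjoint. Call a partial map {\sl admissible} if it is injective and contained in (\ref{adm}). The set $X'=h^{-1}(X[L,S])$ consists of the atoms $a$ such that $g(a)\in X$ for some admissible map $g$ on the objects of $a$. It contains the true atom $a_h$.

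It remains to show that no ground rule supports $X'$. Take a ground rule (\ref{rule}) with a true body and with $A\in X'$. Let $g$ be an admissible map on the objects of $A$ with $g(A)\in X$. The rule has at most $v$ objects, and $S$ has $v$ elements, none of them in $h(K)$. So $g$ extends to an admissible map $g'$ on all objects of the rule. No admissible map belongs to $\Phi$. Therefore $g'(b)\in X$ for some $b\in B$, which means that $b\in X'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lf(X_1),\dots,\lf(X_m)$ exclude $\mathcal I$, and let $k=\lfloor(c_0+v)\log2m\rfloor$. Consider all sets $X_i[L,S]$ with $|L|\le k$ and $|S|\le v$. By Lemma~\ref{lem:inv}, each is an instance of a pattern with at most $k$ parameters. Choose one such pattern for each set, and let $\Gamma$ consist of their loop formulas. The total number of ground instances is at most $m(n+1)^{k+v}n^k$. So (a) and (b) hold for a suitable $c$.

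Let $I\in\mathcal I$. For every permutation $h$, the interpretation $hI$ is in $\mathcal I$, so $I$ violates $\lf(h^{-1}X_i)$ for some $i$. One value of $i$ serves for at least $n!/m$ permutations. By Lemmas~\ref{lem:local} and~\ref{lem:inv}, $I$ violates a ground instance of a member of $\Gamma$.
\end{proof}

\section{The Number of Loop Formulas}\label{sec:number}

\subsection{Characterization by parameters}

Let $\ell_\Pi(n)$ be the least $m\ge1$ such that $m$ ground loop formulas exclude the unstable models of $\Pi$ with $n$ unnamed objects. Let $k_\Pi(n)$ be the least $k$ such that the first-order loop formulas with at most $k$ parameters exclude them. By Proposition~\ref{prop:lz} and Lemma~\ref{lem:inv}, both exist and $k_\Pi(n)\le n$.

If $\Pi$ has no stable model on this universe, and loop formulas are needed to show it, then a solver that reasons propositionally from the ground program and loop formulas must use at least $\ell_\Pi(n)$ of them. This holds whatever its SAT engine is. Supplying the completion for free saves only polynomially many formulas, because the completion follows from $\Pi$ and the loop formulas of singletons.

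\begin{cor}\label{cor:char}
Fix a nondisjunctive program $\Pi$ of width $v$. For $n\ge2$ and $k=k_\Pi(n)$,
\[
2^{k/c-1}\ \le\ \ell_\Pi(n)\ \le\ n^k\,2^{O((k+1)^v)} .
\]
Consequently,
\begin{itemize}
\item[(a)] $\ell_\Pi(n)\le 2^{(\log n)^{O(1)}}$ iff $k_\Pi(n)\le(\log n)^{O(1)}$;
\item[(b)] $\ell_\Pi(n)\ge 2^{n^{\Omega(1)}}$ iff $k_\Pi(n)\ge n^{\Omega(1)}$;
\item[(c)] $\ell_\Pi(n)$ is polynomially bounded if $k_\Pi(n)=O(1)$, and only if $k_\Pi(n)=O(\log n)$.
\end{itemize}
\end{cor}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}(a). For the upper bound, there are at most $n^k$ sets $K$ of size $k$. The permutations that fix $K$ pointwise have $O((k+1)^v)$ orbits on ground atoms, and every $K$-invariant set is a union of orbits.
\end{proof}

\subsection{Choosing loop formulas in a solver}

The proof of Theorem~\ref{thm:main} starts from a small sufficient set of ground loop formulas. A solver does not need to know such a set in order to benefit from its existence.

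Given $I$ and $K\subseteq W$, let $D_K$ be the least $K$-invariant set of ground atoms with the following closure property: it contains the atom $A$ whenever it contains $B$, for every ground rule (\ref{rule}), other than a constraint, whose body is true in $I$. A set has no supporting rule iff its complement has this closure property. So the complement of $D_K$ is the largest $K$-invariant set with no supporting rule. In particular, $I$ violates the loop formula of some $K$-invariant set iff $I\not\subseteq D_K$. For a fixed program, $D_K$ can be computed in polynomial time by forward chaining on orbits.

This suggests a {\sl fewest-parameters strategy}. Whenever the SAT solver returns an unstable model $I$, try the sets $K$ in order of increasing size until $I\not\subseteq D_K$. Then add all ground instances of the first-order loop formula that corresponds to the complement of $D_K$.

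\begin{prop}\label{prop:solver}
Fix a nondisjunctive program $\Pi$ of width $v$, and let $n\ge2$ and $m=\ell_\Pi(n)$. Whatever models the SAT solver returns, the number of loop formulas added by this strategy, and the time spent on finding them, are at most $2^{O((\log 2m)^v)}(2m)^{O(\log n)}$.
\end{prop}

\begin{proof}
By Theorem~\ref{thm:main}, each search stops with $|K|\le k=\lceil c\log2m\rceil$, so a round takes time $n^{O(k)}$. Each round adds the loop formula of a new set that is $K$-invariant for some $K$ of size at most $k$. There are at most $n^k2^{O(k^v)}$ such sets.
\end{proof}

Thus the strategy adds quasi-polynomially many formulas whenever any quasi-polynomial set of loop formulas is sufficient.

\subsection{Encodings of transitive closure}

Theorem~\ref{thm:main} reduces a lower bound to the construction of one model. This makes it possible to treat all Datalog encodings of a problem at once.

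A {\sl positive encoding of transitive closure} is a nondisjunctive program with a binary input predicate $\mathit{Edge}$ and a binary predicate $\mathit{Path}$ that satisfies two conditions. First, apart from the rule for $\mathit{Edge}$, all rules have the form $A\ar B$ with $A$ an atom, and contain no object constants. Second, $\mathit{Path}$ is the transitive closure of $\mathit{Edge}$ in every finite stable model. There may be any number of auxiliary predicates, of any arity.

\begin{prop}\label{prop:tc}
If $\Pi$ is a positive encoding of transitive closure of width $v$, then $k_\Pi(n)>\lfloor n/2\rfloor-v$. Hence $\ell_\Pi(n)\ge2^{\Omega(n)}$.
\end{prop}

\begin{proof}
We may assume $n\ge 2v$. For a finite graph $G$, let $M(G)$ be the unique stable model in which $\mathit{Edge}$ is the edge relation of $G$. By induction on derivations, a homomorphism from $G$ to $G'$ maps $M(G)$ into $M(G')$.

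Split $W$ into parts $W_1,W_2$ of size at least $\lfloor n/2\rfloor$, and pick $\xi_i\in W_i$. Let $G$ have the edges $(W_1\times W_1)\cup(W_2\times W_2)$. For $r\ge2$, let $G_r$ be obtained by joining $\xi_1$ to $\xi_2$ with a path of length $r$, whose inner vertices are new and whose edges go in both directions. There is a homomorphism from $G_{r+1}$ to $G_r$ that fixes $W$. So the set of atoms over $W$ in $M(G_r)$ decreases with $r$, and equals a fixed set $I$ for all $r\ge r_0$, for some $r_0\ge2$.

Being the restriction of a model of universal sentences, $I$ is a model of $\Pi$. It is not stable, because its graph is $G$ and it contains $\mathit{Path}(\xi_1,\xi_2)$. We show that $I$ satisfies $\lf(Y\theta)$ whenever the range $K$ of $\theta$ has at most $\lfloor n/2\rfloor-v$ elements.

Suppose that $Y\theta$ meets $I$. Let $r=(v+1)(r_0+1)+1$, and let $X$ be the instance of $Y$ under the same $\theta$ in the larger universe of $G_r$. Then $X$ meets the stable model $M(G_r)$, so some ground rule $\rho$ supports $X$ in $M(G_r)$.

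The connecting path has $r_0+1$ consecutive inner vertices that are not objects of $\rho$. Define a homomorphism $g$ from $G_r$ to $G_{r_0}$ as follows. It fixes $W$, and maps this segment onto the connecting path of $G_{r_0}$. It maps the inner vertices before the segment into $W_1$, and those after it into $W_2$. Any choice of these last images gives a homomorphism. Since each $W_i\setminus K$ has at least $v$ elements, we can choose them so that $g$ is injective on the objects of $\rho$ and sends those outside $K$ into $W\setminus K$.

The body of $g(\rho)$ is true in $M(G_{r_0})$, and hence in $I$. An atom of $\rho$ is in $X$ iff its image is in $Y\theta$, because membership depends only on equalities among the arguments and the elements of $K$. So $g(\rho)$ supports $Y\theta$ in $I$.
\end{proof}

The bound is attained, up to the constant in the exponent, by the usual encoding
\[
\mathit{Path}(x,y)\ar\mathit{Edge}(x,y),\qquad
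\mathit{Path}(x,z)\ar\mathit{Edge}(x,y),\mathit{Path}(y,z).
\]
It needs only the $n2^n$ sets $\{\mathit{Path}(\xi,\eta):\xi\in Z\}$ with $\eta\in W$ and $Z\subseteq W$. Indeed, if a model wrongly contains $\mathit{Path}(\xi,\eta)$, take for $Z$ the vertices from which no nonempty path leads to $\eta$.

\section{Limits of the Main Theorem}\label{sec:limits}

\subsection{Tightness of the bounds}

Neither bound in Theorem~\ref{thm:main} can be improved except for the value of $c$.

\begin{prop}\label{prop:tight}
There is a nondisjunctive program $\Pi$ such that, for all $n\ge4$ and $d=\lfloor(\log n)/2\rfloor$,
\begin{itemize}
\item[(a)] $\ell_\Pi(n)\le2n^2$;
\item[(b)] every set of first-order loop formulas that excludes the unstable models contains a formula with at least $d$ parameters and at least $\binom nd=n^{\Omega(\log n)}$ ground instances.
\end{itemize}
\end{prop}

\begin{proof}
Let $b$, $\mathit{Edge}$ and $\mathit{Mem}$ be input predicates, and let $\Pi$ be
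\[
\begin{array}{l}
p(x)\ar b(x)\\
p(x)\ar p(y),\ \mathit{Edge}(y,x)\\
\bot\ar\no\exists z\forall y\,\neg\mathit{Mem}(y,z)\\
\bot\ar\no\forall xz\bigl(p(x)\rar\exists z'\forall y(\mathit{Mem}(y,z')\leftrightarrow\mathit{Mem}(y,z)\lor y=x)\bigr).
\end{array}
\]
Let $P$ be the extent of $p$. The constraints imply that every subset of $P$ is coded by an object, so $|P|\le\log n$. Conversely, if $|P|\le\log n$, they can be satisfied by letting the objects code exactly the subsets of $P$.

(a) In an unstable model, the set $D$ of objects reachable from the extent of $b$ is a proper subset of $P$. The model violates the loop formula of $\{p(\xi):\xi\in Z\}$ whenever $Z\cap P=P\setminus D$. A uniformly random $Z\subseteq W$ has this property with probability $2^{-|P|}\ge1/n$. There are at most $3^n$ pairs $(D,P)$. So $2n^2$ independent sets $Z$ miss some pair with probability at most $3^ne^{-2n}<1$.

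(b) Take disjoint sets $D,D'$ of size $d$. Consider a model in which $b$ has extent $D$, $\mathit{Edge}$ has extent $D'\times D'$, and $p$ has extent $D\cup D'$. It is unstable. Suppose that it violates $\lf(X)$, and let $Z=\{\xi:p(\xi)\in X\}$. The set $X$ contains no true input atom, since such an atom would supply a supporting rule. The first rule then shows that $Z$ avoids $D$. So $Z$ meets $D'$, and by the second rule it contains $D'$. Hence $d\le|Z|\le n-d$, and $X$ has at least $\binom nd$ images under permutations. If $X$ is $K$-invariant, then $K$ contains $Z$ or $W\setminus Z$, so $|K|\ge d$.
\end{proof}

\subsection{Disjunctive programs}

In a disjunctive program, $A$ in (\ref{rule}) is a set of atoms. A ground rule supports $X$ in $I$ if $A$ meets $X$, $B$ does not, the body is true, and no atom of $A\setminus X$ is true \citep{fer06}. Ground and first-order loop formulas are defined as before with this notion of support.

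\begin{prop}\label{prop:unary}
Theorem~\ref{thm:main} holds for disjunctive programs in which every predicate other than the input predicates has arity at most $1$. The constant $c$ then depends on the width and on the number of unary predicates.
\end{prop}

\begin{proof}
If $I$ violates $\lf(X)$, then all input atoms in $X$ are false, and $I$ still violates the loop formula after they are deleted from $X$. So we may assume that the given sets contain no input atoms. It suffices to prove Lemma~\ref{lem:local} for such $X$, with a larger constant.

Let $\Phi$ consist of the injective maps $\varphi$ on the objects of a ground rule such that the rule supports $\{a\in A\cup B:\varphi(a)\in X\}$ in $I$. Proceed as before, but apply Lemma~\ref{lem:perm} with $v2^u$ in place of $v$, where $u$ is the number of unary predicates. Then shrink $S$ to $v$ elements $\xi$ that all have the same set $\{p:p(\xi)\in X\}$. Now $a\in X'$ iff $g(a)\in X$, for {\sl every} admissible map $g$ on the objects of $a$. If a ground rule supported $X'$, any admissible map on its objects would belong to $\Phi$, which is impossible.
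\end{proof}

With one binary predicate the theorem fails, even for $m=1$.

\begin{example}
Consider the program
\[
\begin{array}{l}
t(x,y)\lor t(y,x)\ar x\ne y\\
w\ar t(x,y),\ t(y,x),\ x\ne y\\
t(x,y)\ar w,\ x\ne y\\
\bot\ar\no w.
\end{array}
\]
Every model contains $w$ and all atoms $t(\xi,\eta)$ with $\xi\ne\eta$. For any linear order $<$ on $W$, the single loop formula of $\{w\}\cup\{t(\xi,\eta):\xi<\eta\}$ excludes all models.

Now suppose that the model with no atoms $t(\xi,\xi)$ violates $\lf(X)$. The third rule forces $w\in X$. By the first two rules, $X$ contains exactly one of $t(\xi,\eta)$ and $t(\eta,\xi)$ whenever $\xi\ne\eta$. So no permutation that exchanges two objects preserves $X$. A pattern for $X$ therefore has at least $n-1$ parameters. Applying the group generated by $\lfloor n/2\rfloor$ disjoint transpositions shows that it has at least $2^{\lfloor n/2\rfloor}$ instances.
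\end{example}

\subsection{Programs with explicit quantifiers}

The extended programs of \citet{lee08} allow quantifiers outside negative formulas. An extended ground rule with an atomic head supports $X$ if its head is in $X$ and its body remains true when the atoms of $X$ are treated as false outside negative subformulas. One universal quantifier of this kind makes the theorem fail, although no head is disjunctive.

\begin{example}
Let $\mathit{Row}$, $\mathit{Col}$ and $b$ be input predicates. Let $F$ say that $\mathit{Row}$ and $\mathit{Col}$ are equivalence relations, that each row meets each column in exactly one object, and that $b$ holds of exactly one object in each row and in each column. Consider
\[
\begin{array}{l}
w\ar\forall y(\neg\mathit{Row}(x,y)\lor p(y))\\
p(x)\ar w\\
p(x)\ar b(x)\\
\bot\ar\no(w\land F).
\end{array}
\]
For $n=q^2$ with $q\ge2$, the models are $q\times q$ grids in which $w$ and all $p$-atoms are true. Let $Z=\{\xi:p(\xi)\in X\}$. A model violates $\lf(X)$ iff $X$ contains $w$ and no true input atom, and $Z$ meets every row and avoids the extent of $b$. Then $q\le|Z|\le n-q$. So a pattern for $X$ has at least $\sqrt n$ parameters and at least $\binom{n}{\sqrt n}$ instances.

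On the other hand, put each object into $Z$ independently with probability $1-q^{-1/(q-1)}$. For a given model, $Z$ avoids $b$ and meets every row with probability
\[
q^{-q/(q-1)}(1-1/q)^q\ \ge\ 1/(4n).
\]
There are $2^{O(n^2)}$ models, so $O(n^3)$ ground loop formulas exclude them all.
\end{example}

\section{Conclusion}

We have obtained the following results for function-free programs over finite universes with unnamed objects.
\begin{itemize}
\item For nondisjunctive programs of bounded width, $m$ ground loop formulas that exclude a symmetric set of interpretations can be replaced by first-order loop formulas with wildcards, having $O(\log2m)$ parameters and $(2m)^{O(\log n)}$ instances. Both bounds are tight.

\item For a fixed nondisjunctive program, the number of parameters determines whether quasi-polynomially many loop formulas suffice, and whether $2^{n^{\Omega(1)}}$ are needed. This gives a strategy for choosing loop formulas, and an exponential lower bound for all positive encodings of transitive closure.

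\item The replacement is also possible for disjunctive programs with at most unary non-input predicates. It is not possible for disjunctive or extended programs in general.
\end{itemize}

Earlier work on loops with variables \citep{che06,lee08,lee11,che11} gives conditions under which a single first-order sentence describes the stable models. Our results also apply when no such sentence exists. Ordered completion \citep{asu12} avoids loop formulas by introducing new predicates, and our lower bounds do not apply to it. The computation of $D_K$ is close in spirit to domain abstraction \citep{sar21}, which merges objects that need not be distinguished.

The cost of symmetry has been studied for other representations. The arguments of \citet{yan91} for linear programs and of \citet{and17} for circuits show that the components of a small {\sl symmetric} representation depend on few objects. Theorem~\ref{thm:main} assumes no symmetry of the given formulas. In this respect it is closer to the theorem of \citet{cha16}, which uses entropy to replace arbitrary linear relaxations of constraint satisfaction problems with Sherali--Adams relaxations. The use of sets of logarithmic size in Proposition~\ref{prop:tight} follows the separation of symmetric from nonsymmetric linear programs by \citet{kai12}. Extending partial maps one rule at a time, as in Lemma~\ref{lem:local}, is the idea behind the pebble games of \citet{kol95}. Revealing a solution in random order, as in the appendix, is a technique used by \citet{rad97} and \citet{pat99}.

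Our bounds count loop formulas, and do not bound the time spent in the SAT solver. They also rely on unnamed objects. They apply when the input is unknown or guessed, or when one set of loop formulas must serve all inputs. They say nothing about formulas selected for one database that names every object. Finally, Corollary~\ref{cor:char} does not decide whether polynomially many loop formulas suffice when $k_\Pi(n)$ is unbounded but $O(\log n)$.

\begin{thebibliography}{99}

\bibitem[Anderson and Dawar(2017)]{and17}
M.~Anderson and A.~Dawar. On symmetric circuits and fixed-point logics. {\em Theory of Computing Systems}, 60(3), 2017.

\bibitem[Asuncion et~al.(2012)]{asu12}
V.~Asuncion, F.~Lin, Y.~Zhang, and Y.~Zhou. Ordered completion for first-order logic programs on finite structures. {\em Artificial Intelligence}, 177--179, 2012.

\bibitem[Chan et~al.(2016)]{cha16}
S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. {\em Journal of the ACM}, 63(4), 2016.

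\bibitem[Chen et~al.(2006)]{che06}
Y.~Chen, F.~Lin, Y.~Wang, and M.~Zhang. First-order loop formulas for normal logic programs. In {\em Proc.\ KR}, 2006.

\bibitem[Chen et~al.(2011)]{che11}
Y.~Chen, F.~Lin, Y.~Zhang, and Y.~Zhou. Loop-separable programs and their first-order definability. {\em Artificial Intelligence}, 175(3--4), 2011.

\bibitem[Ferraris et~al.(2006)]{fer06}
P.~Ferraris, J.~Lee, and V.~Lifschitz. A generalization of the Lin--Zhao theorem. {\em Annals of Mathematics and Artificial Intelligence}, 47, 2006.

\bibitem[Ferraris et~al.(2007)]{fer07}
P.~Ferraris, J.~Lee, and V.~Lifschitz. A new perspective on stable models. In {\em Proc.\ IJCAI}, 2007.

\bibitem[Gebser and Schaub(2005)]{geb05}
M.~Gebser and T.~Schaub. Loops: relevant or redundant? In {\em Proc.\ LPNMR}, 2005.

\bibitem[Gebser et~al.(2011)]{geb11}
M.~Gebser, J.~Lee, and Y.~Lierler. On elementary loops of logic programs. {\em Theory and Practice of Logic Programming}, 11(6), 2011.

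\bibitem[Ji et~al.(2014)]{ji14}
J.~Ji, H.~Wan, P.~Xiao, Z.~Huo, and Z.~Xiao. Elementary loops revisited. In {\em Proc.\ AAAI}, 2014.

\bibitem[Kaibel et~al.(2012)]{kai12}
V.~Kaibel, K.~Pashkovich, and D.~O. Theis. Symmetry matters for sizes of extended formulations. {\em SIAM Journal on Discrete Mathematics}, 26(3), 2012.

\bibitem[Kolaitis and Vardi(1995)]{kol95}
P.~Kolaitis and M.~Vardi. On the expressive power of Datalog: tools and a case study. {\em Journal of Computer and System Sciences}, 51(1), 1995.

\bibitem[Lee(2005)]{lee05}
J.~Lee. A model-theoretic counterpart of loop formulas. In {\em Proc.\ IJCAI}, 2005.

\bibitem[Lee and Meng(2008)]{lee08}
J.~Lee and Y.~Meng. On loop formulas with variables. In {\em Proc.\ KR}, 2008. Also arXiv:2307.10226.

\bibitem[Lee and Meng(2011)]{lee11}
J.~Lee and Y.~Meng. First-order stable model semantics and first-order loop formulas. {\em Journal of Artificial Intelligence Research}, 42, 2011.

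\bibitem[Lifschitz and Razborov(2006)]{lif06}
V.~Lifschitz and A.~Razborov. Why are there so many loop formulas? {\em ACM Transactions on Computational Logic}, 7(2), 2006.

\bibitem[Lin and Zhao(2004)]{lin04}
F.~Lin and Y.~Zhao. ASSAT: computing answer sets of a logic program by SAT solvers. {\em Artificial Intelligence}, 157, 2004.

\bibitem[Paturi et~al.(1999)]{pat99}
R.~Paturi, P.~Pudl\'ak, and F.~Zane. Satisfiability coding lemma. {\em Chicago Journal of Theoretical Computer Science}, 1999.

\bibitem[Radhakrishnan(1997)]{rad97}
J.~Radhakrishnan. An entropy proof of Bregman's theorem. {\em Journal of Combinatorial Theory, Series A}, 77(1), 1997.

\bibitem[Saribatur et~al.(2021)]{sar21}
Z.~G. Saribatur, T.~Eiter, and P.~Sch\"uller. Abstraction for non-ground answer set programs. {\em Artificial Intelligence}, 300, 2021.

\bibitem[Yannakakis(1991)]{yan91}
M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. {\em Journal of Computer and System Sciences}, 43(3), 1991.

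\end{thebibliography}

\appendix

\section{Appendix. Proof of Lemma~\ref{lem:perm}}\label{app}

Let $\Phi$, $H$ and $s$ be as in the lemma. Throughout, $h$ is uniformly distributed on $H$, and $c_1,c_2,c_3$ depend only on $v$.

For a partial map $f$ and a set $S\subseteq W$, let $\Phi(f,S)$ be the set of members of $\Phi$ contained in $f\cup(W\times S)$. A {\sl cover} for $(f,S)$ is a subset of $W$ that meets $\varphi^{-1}(S)$ for every $\varphi\in\Phi(f,S)$. We will prove the following statement.

\medskip\noindent{\bf Lemma~\ref{lem:perm}$'$.}\ {\sl Under the hypotheses of Lemma~\ref{lem:perm}, with probability greater than $1/2$ there is a cover for $(h,h(T))$ that is disjoint from $T$ and has at most $c_0s$ elements.}

\medskip
This implies Lemma~\ref{lem:perm}. Let $K$ be any cover for $(h,h(T))$ that is disjoint from $T$. If some $\varphi\in\Phi$ were contained in (\ref{adm}), it would belong to $\Phi(h,h(T))$. Some $x\in K$ would then satisfy $h(x)=\varphi(x)\in h(T)$, which is impossible. Supersets of covers are covers, so we also obtain the stronger form used in Lemma~\ref{lem:local}.

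The proof has two stages. We first find a small cover when $S$ is chosen independently of $h$, and then show that the cover can avoid $h^{-1}(S)$. Both stages use the following standard estimate.

\begin{lemma}\label{lem:expose}
Partition $W$ into a sequence of groups. Let $Z_i$ be a $\{0,1\}$-valued function of a permutation that depends only on its values on the first $i$ groups. Let $z_i$ be the conditional probability that $Z_i=1$, given the values on the first $i-1$ groups, under the uniform distribution on all permutations. When these functions are evaluated at $h$,
\[
\Ex\sum_iz_i\le2\,\Ex\sum_iZ_i+2s
\qquad\text{and}\qquad
\Ex\sum_iZ_i\le2\,\Ex\sum_iz_i+s .
\]
\end{lemma}

\begin{proof}
For $\alpha=\pm1$, let $R=\alpha\sum_iZ_i-(e^\alpha-1)\sum_iz_i$. Under the uniform distribution on all permutations, the conditional mean of $e^{\alpha Z_i}$ is $1+(e^\alpha-1)z_i\le\exp((e^\alpha-1)z_i)$. So the mean of $e^R$ over all permutations is at most $1$, and its mean over $H$ is at most $e^s$. Jensen's inequality gives $\Ex R\le s$. The two claims follow from $1-e^{-1}\ge1/2$ and $e-1\le2$.
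\end{proof}

Let $f$ be a partial map and ${\bf b}\in W^j$. A tuple ${\bf a}$ of $j$ distinct objects is {\sl critical} for $(f,{\bf b})$ if some $\varphi\in\Phi$ consists of the pairs $(a_1,b_1),\dots,(a_j,b_j)$ together with other pairs that all belong to $f$. The arguments of these other pairs form the {\sl context} of $\varphi$. Let $\nu(h,{\bf b})$ be the largest number of pairwise disjoint tuples that are critical for $(h,{\bf b})$. For $j=0$ this number is $0$, since $h$ contains no member of $\Phi$.

\begin{lemma}\label{lem:match}
Let $0\le j\le v$, and let ${\bf b}$ be uniform on $W^j$ and independent of $h$. Then $\mu_j=\Ex\,\nu(h,{\bf b})$ is at most $c_1s$.
\end{lemma}

\begin{proof}
We have $\mu_0=0$. Let $j\ge1$. Fix ${\bf b}'\in W^{j-1}$ and a linear order on $W$. We reveal a permutation in this order, one value at a time, and maintain a set $Q\subseteq W$ that is initially empty.

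Suppose that $f$ has been revealed and that $x$ comes next. Call $y$ {\sl successful at} $x$ if $y$ is not in the range of $f$ and some tuple $(a_1,\dots,a_{j-1},x)$ with $a_1,\dots,a_{j-1}\notin Q$ is critical for $(f,({\bf b}',y))$. If the value revealed at $x$ is successful, set $Z_x=1$, select such a tuple by a fixed rule, and add $a_1,\dots,a_{j-1}$ to $Q$. Otherwise set $Z_x=0$.

Run this process on $h$. At each success, the pair $(x,h(x))$ can be moved into the context, so $(a_1,\dots,a_{j-1})$ is critical for $(h,{\bf b}')$. For $j=1$ this shows that there are no successes. For $j>1$ the tuples obtained are nonempty and pairwise disjoint. In both cases
\begin{equation}\label{upper}
\sum_xZ_x\le\nu(h,{\bf b}')\qquad\text{and}\qquad|Q|\le(j-1)\,\nu(h,{\bf b}'),
\end{equation}
where $Q$ now denotes the final set.

We next bound $\sum_xz_x$ from below. For every $y\in W$, fix a largest family $\mathcal F_y$ of disjoint tuples critical for $(h,({\bf b}',y))$, with a witness $\varphi$ for each tuple. These choices are made without reference to the order. Call ${\bf a}\in\mathcal F_y$ {\sl timely} if its context precedes $a_j$ and $h^{-1}(y)$ does not precede $a_j$. Let $\tau_y$ be the number of timely tuples in $\mathcal F_y$.

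If ${\bf a}$ is timely and disjoint from $Q$, then $y$ is successful at $a_j$. At most $|Q|$ tuples in $\mathcal F_y$ meet $Q$, and different tuples have different last entries. Moreover, $z_x$ is at least $1/n$ times the number of values successful at $x$. Therefore
\begin{equation}\label{lower}
\sum_xz_x\ \ge\ \frac1n\sum_y\tau_y-|Q| .
\end{equation}

Now choose the order uniformly at random. The context of a tuple has some size $d\le v-1$. It does not contain $a_j$, and it does not contain $h^{-1}(y)$ because the witness is injective. So the tuple is timely with probability at least
\[
\frac{d!}{(d+2)!}\ \ge\ \frac1{v(v+1)} .
\]
Apply the first inequality of Lemma~\ref{lem:expose} for each order and each ${\bf b}'$, and average over both. By (\ref{upper}) and (\ref{lower}),
\[
\frac{\mu_j}{v(v+1)}-(j-1)\mu_{j-1}\ \le\ 2\mu_{j-1}+2s .
\]
The claim follows by induction on $j$.
\end{proof}

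\begin{proof}[Proof of Lemma~\ref{lem:perm}$'$]
Let $\kappa(f,S,T)$ be the least size of a cover for $(f,S)$ that is disjoint from $T$, or $\infty$ if there is none. This number cannot decrease when $f$ is extended.

\smallskip\noindent{\sl An independent sample.}
For ${\bf b}\in W^v$, let $S_{\bf b}$ be the set of its entries. For each nonempty subsequence ${\bf b}'$ of ${\bf b}$, take a largest family of disjoint tuples critical for $(h,{\bf b}')$. Let $K(h,{\bf b})$ be the set of all entries of all these tuples.

If $\varphi\in\Phi(h,S_{\bf b})$, then $\varphi^{-1}(S_{\bf b})$ is nonempty, since $\varphi\not\subseteq h$. Suitably ordered, it is critical for $(h,{\bf b}')$ for some subsequence ${\bf b}'$, so it meets $K(h,{\bf b})$. Thus $K(h,{\bf b})$ is a cover for $(h,S_{\bf b})$. By Lemma~\ref{lem:match}, its expected size for uniform ${\bf b}$ is at most $c_2s$, where $c_2=2^vvc_1$.

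Let $\lambda=c_3s$, with $c_3$ to be chosen below. If $h$, ${\bf b}$ and the $v$-element set $T$ are uniform and independent, then
\begin{equation}\label{indep}
\begin{split}
\Pr[\kappa(h,S_{\bf b},T)>\lambda]
&\le\Pr[\,|K(h,{\bf b})|>\lambda\,]+\Pr[K(h,{\bf b})\cap T\ne\emptyset]\\
&\le\frac{c_2}{c_3}+\frac{vc_2s}{n}.
\end{split}
\end{equation}
Denote the last expression by $\varepsilon$.

\smallskip\noindent{\sl The sample $h(T)$, with part of $h$ revealed.}
Assume $n\ge16v$, and let $q=\lfloor n/(4v)\rfloor\ge n/(8v)$. Order $W$ uniformly at random, independently of $h$. Cut the first $2qv$ objects into consecutive groups $T_1,\dots,T_{2q}$ of size $v$, and let the remaining objects form a last group. Let $f_i$ be the restriction of $h$ to $T_1\cup\dots\cup T_{i-1}$. For $q<i\le2q$, set
\[
Z_i=1\quad\text{iff}\quad\kappa(f_i,h(T_i),T_i)>\lambda ,
\]
and set all other $Z_i$ to $0$. The same definition applies to any permutation in place of $h$.

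Under the uniform distribution on all permutations, each tuple of values on $T_i$ has conditional probability at most $(2/n)^v$ given $f_i$. Since $f_i\subseteq h$, it follows that
\[
z_i\le2^v\Pr_{\bf b}[\kappa(h,S_{\bf b},T_i)>\lambda].
\]
The set $T_i$ is uniform and independent of $h$, so $\Ex z_i\le2^v\varepsilon$ by (\ref{indep}). The second inequality of Lemma~\ref{lem:expose}, averaged over the order, gives
\begin{equation}\label{few}
\sum_{q<i\le2q}\Pr[Z_i=1]\ \le\ 2^{v+1}q\varepsilon+s .
\end{equation}

\smallskip\noindent{\sl From part of $h$ to all of $h$.}
Let $\beta=16^{-v}$ and $\Lambda=2v\lambda/\beta$. Let $\delta$ be the probability that $\kappa(h,h(T),T)>\Lambda$ for uniform independent $h$ and $T$. We claim that
\begin{equation}\label{many}
\Pr[Z_i=1]\ge\beta\delta/2\qquad(q<i\le2q).
\end{equation}
Condition on values of $h$ and $T=T_i$ with $\kappa(h,S,T)>\Lambda$, where $S=h(T)$. The domain of $f_i$ is then a uniformly random subset of $W\setminus T$ of size $(i-1)v\ge n/8$.

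Take any $\varphi\in\Phi(h,S)$. Its pairs with values outside $S$ belong to $h$, so their arguments lie outside $T$. There are at most $v$ such pairs. All of them belong to $f_i$ with probability at least $((n/8-v)/n)^v\ge\beta$. In that case $\varphi\in\Phi(f_i,S)$, and we say that $\varphi$ {\sl survives}.

If $\varphi^{-1}(S)\subseteq T$ for some $\varphi\in\Phi(h,S)$, then its survival makes $\kappa(f_i,S,T)$ infinite, so $Z_i=1$ with probability at least $\beta$. Otherwise all the sets $\varphi^{-1}(S)\setminus T$ are nonempty. Choose a maximal collection $\varphi_1,\dots,\varphi_r$ for which these sets are pairwise disjoint. Their union is a cover disjoint from $T$, so $vr>\Lambda$. The fraction of $\varphi_1,\dots,\varphi_r$ that survive has mean at least $\beta$, so it is at least $\beta/2$ with probability at least $\beta/2$. When this happens,
\[
\kappa(f_i,S,T)\ge\beta r/2>\lambda .
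\]
This proves (\ref{many}).

Combining (\ref{few}) and (\ref{many}), we obtain
\[
\delta\ \le\ \frac2\beta\left(2^{v+1}\Bigl(\frac{c_2}{c_3}+\frac{vc_2s}{n}\Bigr)+\frac{8vs}{n}\right).
\]
Choose $c_3$ so that the term containing it is less than $1/4$. Then choose $c_0\ge\max(2v^2,16v,2vc_3/\beta)$ so large that the other terms sum to less than $1/4$ whenever $n\ge c_0s$. With these choices $n\ge16v$, $\Lambda\le c_0s$ and $\delta<1/2$, as required.
\end{proof}

\end{document}
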